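\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\title[A Two-Thirds Law for Attractive Evolving Networks]{Kernel Estimation in Attractive Evolving Networks:\\ A Sharp Two-Thirds Law for Normality at Most Activity Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A growing network is observed once and never returns to an earlier state, so inference about its arrival rule cannot rest on temporal mixing. We show that monotonicity can take the place of mixing. Consider any finite sequence of Bernoulli arrivals that is \emph{attractive}: an arrival never makes a later one less likely. Let the \emph{activity level} be a common shift of all log-odds. Suppose a kernel estimator collects information at least $N$, and its weights are Lipschitz with respect to the arrival probabilities. We prove that the Wasserstein distance from its self-normalized error to the normal law, averaged over a bounded range of activity levels, is $O(L/N^{3/2})$. Here $L$ is at most a constant times the number of trials. We assume no locality, stationarity or concentration of the information. The bound is sharp among attractive models. Thus $N\gg L^{2/3}$ is the exact threshold for normality at most levels, and this threshold holds without the Lipschitz condition too. When $N\asymp L$, normality can fail only at a discontinuous phase transition. For the simplex arrival model of Kaul and Imaizumi with a fixed strictly increasing rule and $T$ steps on $n$ vertices, the average error is $O(T/\sqrt n)$ for every initial complex in which the target feature occurs order $n$ times. The main tool is a Stein bound that needs only the mean effect of changing one outcome.
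\end{abstract}

\section{Introduction}

Collaborations, group messages and drug combinations involve several entities at once. A record of such events is naturally a growing simplicial complex \cite{Benson}. The basic statistical question is how the chance that a group gains a member depends on its surroundings, and how accurately one observed history determines this chance.

Kaul and Imaizumi \cite{KI} describe the surroundings of a simplex by a face-vector and a co-occurrence score, and they estimate the arrival probability by a kernel-weighted success frequency. Following \cite{SCJ}, they state a central limit theorem as the number of snapshots grows, for a finite-state mixing chain with positive limiting variance. Their complexes, however, only gain simplices. On a fixed vertex set each closed class of such a chain is a single state, and that limiting variance is zero. All the information about the rule lies in the transient.

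The error of the estimator is a martingale divided by a random count. The difficulty is that early arrivals decide which features are observed later. The count need not concentrate, and it can be correlated with the error. Spatial independence is also unavailable, since a hub can pass one local event to the whole network. We ask when the usual normal approximation is nevertheless correct.

\textbf{Our Approach:}
We use two ideas. The first is a \emph{damage bound}. If one outcome is changed and the process is rerun with the same randomness, some later contributions to the estimator change. We bound the distance to normality by the expected amount of this change.

The second idea is \emph{attractiveness}. Face-vectors and co-occurrence scores increase as simplices arrive. If the arrival rule is increasing in these features, the whole process is therefore monotone. The total damage is then at most the derivative of an increasing function of the activity level. Its integral over the level is bounded on every network.

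Write $N$ for a lower bound on the information and $L$ for the size of the model (Definition~\ref{def:pot}). A model is \emph{separated} if its kernel weights are Lipschitz with respect to its arrival probabilities. We prove the following.
\begin{itemize}
\item In attractive separated models, the Wasserstein error averaged over the activity level is $O(L/N^{3/2})$ (Theorem~\ref{thm:avg}). For $N\asymp L$ this is the rate for independent data.
\item In all attractive models, normality holds at most levels when $N\gg L^{2/3}$. It can fail at a given level only if a monotone mean jumps there by order $N$ within a window of width $2N^{-1/2}$ (Theorem~\ref{thm:point}).
\item In separated models with increasing submodular probabilities, a bound holds with no averaging (Theorem~\ref{thm:sub}).
\item The average rate and the exponent $2/3$ are optimal among attractive models. Exceptional levels occur, and without attractiveness normality can fail throughout an interval of levels (Theorem~\ref{thm:sharp}).
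\end{itemize}

\textbf{Processes covered:}
The general theorems make no reference to a graph. Section~\ref{sec:ex} applies them to (i) the model of \cite{KI} with an increasing rule, (ii) logistic network models with nonnegative effects, which may include deletions, and (iii) epidemics on arbitrary graphs.

\subsection{Related Studies}

\textbf{Inference for dependent networks:}
Sarkar, Chakrabarti and Jordan \cite{SCJ} treat nonparametric link prediction through the long-run behavior of a finite Markov chain. Chang et al.\ \cite{Chang} allow nonstationary autoregressive networks. Their limit law is not normal in general, and becomes normal under mixing conditions. For conditionally centered sums, Comets and Jan\v{z}ura \cite{CJ} prove a studentized limit theorem on lattices with fixed neighborhoods. Deb \cite{Deb} allows dense interactions, assuming bounded row sums for the discrete derivatives of all orders of the conditional means. These two results do not need monotonicity. Our attractive theorems need no bound on the range, strength or smoothness of the interaction.

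\textbf{Martingales and adaptive designs:}
The classical theorems require the normalized conditional variance to stabilize \cite{HH,LW}. Without this, normality can fail even with two stages \cite{ZJM}. The quantitative bounds in \cite{FS,Guo,FKS} contain a term for the fluctuation of that variance. For example, the Wasserstein bound of Guo \cite{Guo} is of order $N^{-1/4}$ when the relative fluctuation is of order $N^{-1/2}$, and it does not vanish when the variance stays random. Our bounds contain no such term.

Woodroofe \cite{Wood} obtains expansions for \emph{signed} errors averaged over a parameter, where errors at nearby values may cancel. We average the distance itself. The tilting argument for Theorem~\ref{thm:point} makes quantitative a classical principle: a locally quadratic likelihood is mixed normal if local alternatives do not change the limit law of its information \cite{LY,Jeg}. The almost-everywhere results of that theory presuppose limit experiments, which Theorems~\ref{thm:avg} and~\ref{thm:point} do not.

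\textbf{Tools:}
Perturbing one coordinate in Stein's method goes back to Chatterjee \cite{Chat}, whose general bound involves a variance term and third moments of the perturbation. The identity between total influence and a derivative is the Margulis--Russo formula \cite{Russo}. Newman \cite{New} connected finite susceptibility with normal fluctuations of stationary associated fields. Lemma~\ref{lem:split}, which reduces our bound to a first moment, is similar in spirit to the forward--backward decomposition of Lyons and Zheng \cite{LZ}.

\section{Preliminary: Growth Models}

We first describe a general sequence of arrivals, and then specialize to simplicial complexes. Histories $y\in\{0,1\}^m$ are ordered coordinatewise.

\begin{definition}[Growth model]
A \emph{growth model} with $m$ trials consists of probabilities $p_i(y)\in[0,1]$ and weights $w_i(y)\in[-1,1]$, for $1\le i\le m$, that depend only on $y_1,\dots,y_{i-1}$. Its trajectory is
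\[
Y_i=\one\{U_i\le p_i(Y)\},
\]
where $U_1,\dots,U_m$ are independent and uniform on $(0,1)$. The \emph{score} and the \emph{information} are
\[
M(y)=\sum_i w_i(y)\{y_i-p_i(y)\},\qquad V(y)=\sum_i w_i(y)^2p_i(y)\{1-p_i(y)\}.
\]
For $N\ge1$ we put $W=M/\sqrt{V\vee N}$. An omitted argument is understood to be $Y$.
\end{definition}

\begin{definition}[Attractiveness and separation]
The model is \emph{attractive} if every $p_i$ is nondecreasing. It is \emph{$\Lambda$-separated} if
\[
|w_i(y)-w_i(y')|\le\Lambda\,|p_i(y)-p_i(y')|
\]
for all $i,y,y'$. For an attractive model we require this only for $y\le y'$.
\end{definition}

Let $p\oplus s=pe^s/(1-p+pe^s)$, which adds $s$ to the log-odds and fixes $0$ and $1$. The model \emph{at activity level $s$} has probabilities $p_i\oplus s$ and unchanged weights. Under $\Pp_s$ and $\E_s$, all quantities are computed with these probabilities. Attractiveness is preserved. Moreover,
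\begin{equation}\label{eq:shift}
e^{-|s|}\le\partial_p(p\oplus s)\le e^{|s|},
\end{equation}
so separation is preserved with constant $\Lambda e^{|s|}$.

Trial $i$ contributes $a_i=w_i(1-p_i)$ to the score on success, and $-b_i=-w_ip_i$ on failure. We compare histories by the pseudometric
\[
D(y,y')=\sum_i\bigl\{|a_i(y)-a_i(y')|+|b_i(y)-b_i(y')|\bigr\}.
\]
Let $Y^{i,0}$ and $Y^{i,1}$ be the trajectories obtained from the same uniforms when outcome $i$ is forced to be $0$ and $1$. In an attractive model, $Y^{i,0}\le Y^{i,1}$ by induction on the trials.

\begin{definition}[Damage]
The \emph{total damage} is
\[
\Delta=\sum_i\E\bigl[\,|w_i|\,p_i(1-p_i)\,D(Y^{i,0},Y^{i,1})\bigr].
\]
\end{definition}

\begin{definition}[Potential and size]\label{def:pot}
Let $J=[s_0,s_1]$. A function $\Psi$ on histories is a \emph{potential} on $J$ for an attractive model if, at every level in $J$,
\[
D(y,y')\le\Psi(y')-\Psi(y)\qquad\text{whenever }y\le y'.
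\]
We write $\mu(s)=\E_s\Psi$, which is nondecreasing, and define the \emph{size}
\[
L=\mu(s_1)-\mu(s_0)+\max_{s\in J}\E_sV .
\]
\end{definition}

\begin{remark}\label{rem:pot}
Suppose the model is attractive and $\Lambda$-separated at every level in $J$. By \eqref{eq:shift} and Lemma~\ref{lem:elem} below, $\Psi=C\sum_ip_i$ is a potential, with $C=(\Lambda+2)\max_{s\in J}e^{|s|}$. Hence $L\le(C+1)m$. By \eqref{eq:shift} again, increments of $\mu$ are at most a constant times those of the expected number of successes. A better choice of potential can give $L\ll m$, as in Corollary~\ref{cor:gsc}.
\end{remark}

\section{Predicting Higher-order Simplices}\label{sec:gsc}

\subsection{Features of a Candidate}

We follow the construction in \cite{KI}. Fix $d,k\ge1$ and $n$ vertices. A \emph{graph simplicial complex} $\mG$ is a family of nonempty vertex sets that contains all singletons and is closed under nonempty subsets. Degrees and distances refer to its edges. Let $B(\sigma)$ be the set of vertices within distance $k$ of a vertex set $\sigma$.

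A \emph{candidate} is a pair $(\sigma,v)$ with $|\sigma|=d+1$ and $v\notin\sigma$. It is \emph{at risk} in $\mG$ if $\sigma\in\mG$, $v\in B(\sigma)$ and $\sigma\cup\{v\}\notin\mG$. Its feature is
\[
F(\mG;\sigma,v)=\Bigl(\mathsf f_0,\dots,\mathsf f_{d+1},\ \sum_{u\in\sigma}\ \sum_{\tau\in\mG:\ u,v\in\tau}\dim\tau\Bigr)\in\mathbb Z_+^{d+3},
\]
where $\mathsf f_j$ counts the $j$-simplices of $\mG$ inside $B(\sigma)$. The last coordinate is the co-occurrence score. We use only two properties: each coordinate is an integer that is nondecreasing in $\mG$, and $\mathsf f_0=|B(\sigma)|$.

\subsection{Arrival Model and Kernel Estimator}

Fix an initial complex $\mG_0$ and a rule $g:\mathbb Z_+^{d+3}\to(0,1)$. At each time $t=0,\dots,T-1$, every candidate at risk in $\mG_t$ succeeds independently with probability $g(F(\mG_t;\sigma,v))$. We obtain $\mG_{t+1}$ by adding $\sigma\cup\{v\}$ and its faces for each success. The outcome of each pair $(\sigma,v)$ is taken to be observed.

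This is a growth model with one trial for each $(t,\sigma,v)$. A candidate that is not at risk is given probability $1$ if $\sigma\cup\{v\}$ is already present, and probability $0$ otherwise. Along an increasing sequence of complexes, a candidate can only move from ineligible, to at risk with growing features, to present. Hence the model is attractive whenever $g$ is nondecreasing.

Fix a target feature $F$, an integer radius $\delta\ge0$ and a bandwidth $\beta\ge0$, and put $\Gamma=\{F':\|F'-F\|_1\le\delta\}$. A trial at risk with feature $F'$ has weight
\[
w_i=\frac{\one\{F'=F\}+\beta\,\one\{F'\in\Gamma\}}{1+\beta},
\]
and all other trials have weight $0$. With $H=\sum_iw_i$, the estimator of \cite{KI}, pooled over all steps, and its centering are
\[
\tilde g=H^{-1}\sum_iw_iY_i,\qquad \bar g=H^{-1}\sum_iw_ip_i .
\]
Thus $M=H(\tilde g-\bar g)$. Let $N_F$ and $N_\Gamma$ count the trials at risk with feature $F$ and with feature in $\Gamma$. Then $|\bar g-g(F)|\le\beta N_\Gamma/N_F$. For $\beta=0$ there is no bias, and
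\begin{equation}\label{eq:pivot}
\frac M{\sqrt V}=\frac{\sqrt{N_F}\,\{\tilde g-g(F)\}}{\sqrt{g(F)\{1-g(F)\}}}.
\end{equation}

\begin{table}[ht]
\centering\small
\caption{Notation}
\begin{tabular}{ll}
\toprule
$m,\ p_i,\ w_i$ & number of trials, arrival probabilities, weights\\
$M,\ V,\ W$ & score, information, self-normalized score\\
$N$ & intended lower bound on $V$\\
$s,\ J$ & activity level and its range\\
$D,\ \Delta$ & distance between histories, total damage\\
$\Psi,\ \mu,\ L$ & potential, its mean, size\\
$n,\ T$ & numbers of vertices and of time steps\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical Properties of the Estimator}

\subsection{Consistency}

Consistency needs only that enough trials are observed. The following is a standard martingale estimate.

\begin{proposition}[Consistency]\label{prop:cons}
In any growth model with weights in $[0,1]$, and for any $\varepsilon>0$,
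\[
\Pp\bigl(|\tilde g-\bar g|>\varepsilon,\ H\ge N\bigr)\le(\varepsilon^2N)^{-1}.
\]
\end{proposition}

\subsection{Asymptotic Normality}

Let $Z$ be standard normal. The Wasserstein distance $d_w(W,Z)$ is the supremum of $|\E h(W)-\E h(Z)|$ over $1$-Lipschitz $h$. The Kolmogorov distance satisfies $d_K(W,Z)\le\sqrt{d_w(W,Z)}$. Our first theorem does not assume attractiveness.

\begin{theorem}[Damage bound]\label{thm:damage}
In any $\Lambda$-separated growth model,
\[
d_w(W,Z)\le\Pp(V<N)+\frac1{\sqrt N}+\frac{(\Lambda+4)\,\Delta}{N^{3/2}}.
\]
\end{theorem}

If about $N$ trials carry weight, then $\Delta/N$ is of the order of the mean damage caused by one of them. Normality therefore holds when this mean is $o(\sqrt N)$. In an attractive model, the mean damage cannot be large at many levels.

\begin{theorem}[Average rate]\label{thm:avg}
Suppose the model is attractive and $\Lambda$-separated at every level in $J$. Write $d_w(s)$ for $d_w(W,Z)$ at level $s$. Then, for any potential on $J$,
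\[
\int_Jd_w(s)\,ds\le\int_J\Pp_s(V<N)\,ds+\frac{|J|}{\sqrt N}+\frac{(\Lambda+4)\,L}{N^{3/2}}.
\]
\end{theorem}

Next we drop separation and locate the bad levels. Let $\mathcal H$ be the class of $C^1$ functions with $|h|\le1$ and $(1+|x|)|h'(x)|\le1$. Put
\[
d_*(s)=\sup_{h\in\mathcal H}|\E_sh(W)-\E h(Z)|.
\]
The class contains a nonzero multiple of every compactly supported $C^1$ function, so $d_*\to0$ implies convergence in distribution.

\begin{theorem}[Normality away from jumps]\label{thm:point}
Consider an attractive model with a potential on $J$, and let $\eta=N^{-1/2}$. For every $s$ with $s\pm\eta\in J$,
\[
d_*(s)\le2\,\Pp_s(V<2N)+16\sqrt{\kappa(s)},\qquad
\kappa(s)=\frac{\mu(s+\eta)-\mu(s-\eta)+\eta\,\E_sV}{N}.
\]
The integral of $\kappa$ over these $s$ is at most $(2+|J|)L/N^{3/2}$.
\end{theorem}

This gives the \emph{two-thirds law}. Take a sequence of attractive models on a fixed $J$ with
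\[
N\to\infty,\qquad N/L^{2/3}\to\infty,\qquad \int_J\Pp_s(V<2N)\,ds\to0.
\]
By Markov's inequality, $d_*(s)\to0$ uniformly outside sets of levels whose Lebesgue measure tends to zero.

When information and size are comparable, we obtain more. For weights $w^1,\dots,w^r$, let $\mathbf M\in\R^r$ be the vector of scores and let $\mathbf V_{jl}=\sum_iw_i^jw_i^lp_i(1-p_i)$.

\begin{corollary}[Joint normality]\label{cor:joint}
For each $n$, take an attractive model with $r$ weight sequences, where $r$ is fixed. Suppose they have a common potential on $J$ and sizes $O(n)$. Suppose also that
\[
\{\mu_n(s)-\mu_n(s_0)\}/n\to\mu_\infty(s)\qquad\text{for all }s\in J.
\]
Let $s$ be an interior continuity point of $\mu_\infty$ at which $\Pp_s(\lambda_{\min}(\mathbf V)\ge cn)\to1$ for some $c>0$. Then $\mathbf V^{-1/2}\mathbf M\overset d\to\mathcal N(0,I_r)$ at level $s$.
\end{corollary}

By Helly's theorem, every subsequence has a further subsequence along which $\mu_\infty$ exists. It is monotone, so it has at most countably many jumps. These jumps are what we call \emph{discontinuous phase transitions}. Continuous critical points are covered, and $\mathbf V/n$ need not converge to a constant.

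Group reinforcement is a known source of discontinuous transitions \cite{Iac}. Under the opposite condition of diminishing returns, no averaging is needed. Identify a history with its set of successes. A set function $G$ is \emph{submodular} if $G(A\cup\{i\})-G(A)$ is nonincreasing in $A\not\ni i$.

\begin{theorem}[Diminishing returns]\label{thm:sub}
Suppose the trials form $T$ consecutive rounds, and each $p_i$ is a nondecreasing submodular function of the successes in earlier rounds. If the model is $\Lambda$-separated, then
\[
d_w(W,Z)\le\Pp(V<N)+\frac1{\sqrt N}+\frac{(\Lambda+4)^2\,T\,\E\sum_iY_i}{N^{3/2}}.
\]
\end{theorem}

\subsection{Optimality}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $J=[-1,1]$. There are absolute constants $c,C,\varepsilon_0>0$ such that, for all large $n$, the following models exist. Each has two rounds, is $4$-separated on $J$, and satisfies $V\ge N:=n/6$ always.
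\begin{enumerate}
\item[(a)] For each $\varepsilon\in[n^{-1/2},\varepsilon_0]$, an attractive model with $m,L\le C\varepsilon n^{3/2}$ and $d_w(W,Z)\ge c\varepsilon$ at every $s\in J$. For fixed $\varepsilon$, $W$ is not asymptotically standard normal at any $s\in J$.
\item[(b)] For each such $\varepsilon$, an attractive model with $m,L\le C\varepsilon n^{3/2}$ and $d_K(W,Z)\ge c\sqrt\varepsilon$ at every $s\in J$.
\item[(c)] A non-attractive model with $m\le2n$ for which $W$ is not asymptotically standard normal at any $s\in J$.
\item[(d)] An attractive model with $m=2n$ for which $W$ is not asymptotically standard normal at $s=0$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) match Theorem~\ref{thm:avg} from $L\asymp N$ to $L\asymp N^{3/2}$. Among attractive separated models, the worst average error has order $L/N^{3/2}$ in Wasserstein distance and $(L/N^{3/2})^{1/2}$ in Kolmogorov distance. These examples use general monotone probabilities. We do not claim that they arise from the particular features of Section~\ref{sec:gsc}.

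\section{Applications}\label{sec:ex}

\textbf{(i) Simplex arrivals:}
For the model of Section~\ref{sec:gsc}, the hypotheses reduce to conditions on the rule and on the first snapshot.

\begin{corollary}\label{cor:gsc}
Let $g$ be strictly increasing in each coordinate. Let $\mG_0$ be any complex on $n$ vertices in which $N_0\ge1$ candidates at risk have feature $F$. Let $d_w(s)$ be the distance from $M/\sqrt V$ to $Z$ under the rule $g\oplus s$. Then
\[
\int_Jd_w(s)\,ds\le\frac{C\,nT}{N_0^{3/2}},
\]
where $C$ depends only on $g,F,\delta$ and $J$. Suppose in addition that $k\ge2$, $n>\|F\|_1+\delta$, $\mG_0$ is connected, and every vertex lies in a $d$-simplex of $\mG_0$. Then the bound improves to $Cn/N_0^{3/2}$, uniformly in $T$.
\end{corollary}

Under the additional conditions and $N_0\asymp n$, the average error is $O(n^{-1/2})$, whatever the maximum degree and the observation period. By \eqref{eq:pivot}, the ordinary binomial score interval then has average absolute coverage error $O(n^{-1/4})$.

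\textbf{(ii) Logistic rules:}
Give each trial a nondecreasing status $z_i(y)\in\{0,1,2\}$, meaning ineligible, at risk or present. Give it nondecreasing covariates $x_i^j(y)\in[0,1]$, $1\le j\le r$, with $x_i^1=1$. Both depend only on earlier outcomes. Let $p_i$ be $0$ at status $0$ and $1$ at status $2$. At status $1$, let it have log-odds $\sum_j\vartheta_jx_i^j$, with $\vartheta_j\ge0$ for $j\ge2$. The activity level shifts the intercept.

For $w_i^j=x_i^j\one\{z_i=1\}$, the vector $\mathbf M$ is the likelihood score and $\mathbf V$ is the observed information. By Lemma~\ref{lem:elem},
\[
\Psi=(1+\|\vartheta\|_\infty)\sum_i\Bigl(z_i+\sum_jx_i^j\Bigr)
\]
is a common potential, so $L=O(m)$. Corollary~\ref{cor:joint}, with $n=m$, gives $\mathbf M^\top\mathbf V^{-1}\mathbf M\overset d\to\chi^2_r$ at every level that meets its continuity and eigenvalue conditions. Deletions are included by taking $z_i\equiv1$ and letting $Y_i$ record the presence of an edge in a snapshot.

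\textbf{(iii) Epidemics:}
On any graph with $n$ vertices, let an infected vertex stay infected with probability $a\in(0,1)$ and transmit to each neighbor with probability $\lambda\in(0,1)$. A vertex with state $y\in\{0,1\}$ and $j$ infected neighbors is infected at the next step with probability $1-(1-a)^y(1-\lambda)^j$. This is nondecreasing and submodular.

To estimate $\lambda$, give weight $1$ to trials with $(y,j)=(0,1)$ and weight $0$ to the rest. The model is separated with $\Lambda^{-1}=(1-\lambda)\min(a,\lambda)$. Over $T$ steps, Theorem~\ref{thm:sub} bounds the error by $\Pp(V<N)+N^{-1/2}+(\Lambda+4)^2nT^2/N^{3/2}$, for every $(a,\lambda)$ and every initial infected set.

\section{Conclusion}

In attractive growth models, the usual normal approximation is valid at most activity levels once the information is much larger than the two-thirds power of the size. Under separation we determined the exact worst-case order of the average error. The restrictions to attractive models and to most levels cannot be removed in general, by Theorem~\ref{thm:sharp}(c) and (d). We have not determined the optimal rate without separation.

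\appendix

\section{Proof for Consistency}

\begin{proof}[Proof of Proposition~\ref{prop:cons}]
For $j\ge0$, let
\[
M_j=\sum_iw_i(Y_i-p_i)\one\{w_1+\dots+w_i\le2^{j+1}N\}.
\]
The summands are martingale differences, so $\E M_j^2\le2^{j-1}N$. On $\{2^jN\le H<2^{j+1}N\}$ we have $M=M_j$. By Chebyshev's inequality, this event and $\{|M|>\varepsilon H\}$ occur together with probability at most $2^{-j-1}/(\varepsilon^2N)$. Now sum over $j$.
\end{proof}

\section{Proof for Asymptotic Normality}

\subsection{Stein's equation and two identities}

Let $h$ be $C^1$ with $|h'|\le1$. By approximation, such functions suffice for $d_w$. The equation
\begin{equation}\label{eq:stein}
f'(x)-xf(x)=h(x)-\E h(Z)
\end{equation}
has a solution with $|f|\le2$, $|f'|\le1$ and $|f''|\le2$ \cite[Lemma~2.4]{CGS}. Differentiating \eqref{eq:stein} gives
\begin{equation}\label{eq:three}
|f(x)+xf'(x)|=|f''(x)-h'(x)|\le3.
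\end{equation}

Let $\E^i$ denote expectation given $U_1,\dots,U_{i-1}$. The forced trajectories do not depend on $U_i$, and $Y=Y^{i,Y_i}$. Hence, for any function $G$ on histories,
\begin{align}
\E^iG(Y)&=(1-p_i)\,\E^iG(Y^{i,0})+p_i\,\E^iG(Y^{i,1}),\label{eq:mix}\\
\E^i[(Y_i-p_i)G(Y)]&=p_i(1-p_i)\,\E^i[G(Y^{i,1})-G(Y^{i,0})].\label{eq:ibp}
\end{align}

\subsection{Comparing one trial in two trajectories}

Fix $p,p'\in[0,1]$ and $w,w'\in[-1,1]$, and let $U$ be uniform. Put $a=w(1-p)$, $b=wp$ and $\xi=w(\one\{U\le p\}-p)$, and define $a',b',\xi'$ in the same way. Let $\gamma=|p-p'|$ and $D_0=|a-a'|+|b-b'|$.

\begin{lemma}\label{lem:elem}
We have
\[
D_0\le|w-w'|+2\gamma,\qquad|ab-a'b'|\le D_0,\qquad\E(\xi-\xi')^2\le3D_0.
\]
In particular, $|V(y)-V(y')|\le D(y,y')$.
\end{lemma}

\begin{proof}
The identities
\[
b-b'=w(p-p')+(w-w')p',\qquad a-a'=-w(p-p')+(w-w')(1-p')
\]
give the first bound. Solving them for $w-w'$ and $w(p-p')$ gives $|w-w'|\le D_0$ and $|w|\gamma\le D_0$. The second bound follows from $ab-a'b'=(a-a')b+a'(b-b')$. Finally,
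\[
\xi-\xi'=(w-w')(\one\{U\le p'\}-p')+w\bigl(\one\{U\le p\}-\one\{U\le p'\}-p+p'\bigr),
\]
so $\E(\xi-\xi')^2\le\frac12(w-w')^2+2w^2\gamma\le3D_0$. The last claim holds because $V=\sum_ia_ib_i$.
\end{proof}

The next lemma splits $\xi'-\xi$ into two parts. Each part is centered given the outcome in one of the two trajectories.

\begin{lemma}[Two-sided splitting]\label{lem:split}
If $|w-w'|\le\Lambda\gamma$, there are functions $\rho,\rho'$ of $U$ with $\xi'-\xi=\rho+\rho'$ and
\[
\E[\rho\mid\one\{U\le p\}]=0,\qquad\E[\rho'\mid\one\{U\le p'\}]=0,\qquad\E\rho^2+\E\rho'^2\le(\Lambda+2)D_0.
\]
\end{lemma}

\begin{proof}
If $\gamma=0$, then $\xi=\xi'$ and we take $\rho=\rho'=0$. Otherwise we may assume $p<p'$ by symmetry. With $I=\one\{p<U\le p'\}$, set
\[
\rho=(b-b')\Bigl(\one\{U>p'\}-\frac{1-p'}\gamma I\Bigr),\qquad
\rho'=(a'-a)\Bigl(\one\{U\le p\}-\frac p\gamma I\Bigr).
\]
Both have mean zero. The first vanishes on $\{U\le p\}$ and the second on $\{U>p'\}$, which gives the two conditional means.

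The functions $\rho+\rho'$ and $\xi'-\xi$ agree where $I=0$. Both are constant where $I=1$, and both have mean zero, so they agree everywhere. Finally, by Lemma~\ref{lem:elem},
\[
\E\rho^2+\E\rho'^2=\frac{(b-b')^2(1-p)(1-p')+(a-a')^2pp'}\gamma\le\frac{D_0^2}\gamma\le(\Lambda+2)D_0.\qedhere
\]
\end{proof}

\subsection{The damage bound and its consequences}

\begin{proof}[Proof of Theorem~\ref{thm:damage}]
Let $f$ solve \eqref{eq:stein}, and put
\[
\phi(x,\nu)=(\nu\vee N)^{-1/2}f\bigl(x/\sqrt{\nu\vee N}\bigr).
\]
Then $|\phi_{xx}|\le2(\nu\vee N)^{-3/2}$. By \eqref{eq:three}, $\phi$ is Lipschitz in $\nu$ with constant $\frac32N^{-3/2}$. Stein's equation gives
\begin{equation}\label{eq:reduce}
\E h(W)-\E h(Z)=\E\Bigl[\Bigl(1-\frac V{V\vee N}\Bigr)f'(W)\Bigr]+\E\bigl[V\phi_x(M,V)-M\phi(M,V)\bigr].
\end{equation}
The first term is at most $\Pp(V<N)$ in absolute value. To treat the second, fix $i$ and write $M^e=M(Y^{i,e})$ and $V^e=V(Y^{i,e})$ for $e=0,1$. Write $D^{(i)}=D(Y^{i,0},Y^{i,1})$.

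\emph{Step 1: splitting the change in the score.}
For each $j>i$, apply Lemma~\ref{lem:split} to $U_j$, given $U_1,\dots,U_{j-1}$. Take $(p,w)$ from $Y^{i,0}$ and $(p',w')$ from $Y^{i,1}$. Call the resulting variables $\rho_j,\rho_j'$, and let $A=\sum_{j>i}\rho_j$ and $A'=\sum_{j>i}\rho_j'$. Both are sums of martingale differences, so
\begin{equation}\label{eq:AA}
M^1-M^0=w_i+A+A',\qquad\E^i[A^2+A'^2]\le(\Lambda+2)\,\E^iD^{(i)}.
\end{equation}
The whole trajectory $Y^{i,0}$ is a function of $(U_l)_{l\ne j}$ and the single bit $Y^{i,0}_j$. Given these variables, $\rho_j$ has mean zero by Lemma~\ref{lem:split}. The same holds for $\rho_j'$ and $Y^{i,1}$. Therefore
\begin{equation}\label{eq:center}
\E[A\mid U_1,\dots,U_{i-1},Y^{i,0}]=0,\qquad\E[A'\mid U_1,\dots,U_{i-1},Y^{i,1}]=0.
\end{equation}

\emph{Step 2: expanding from both ends.}
For $t\in\{0,w_i\}$, let $X=M^0+t+A$. By \eqref{eq:AA}, also $X=M^1+t-w_i-A'$. Expand $\phi(X,V^0)$ around $M^0+t$, and expand $\phi(X,V^1)$ around $M^1+t-w_i$. The linear terms have $\E^i$-mean zero by \eqref{eq:center}. The remainders are at most $N^{-3/2}A^2$ and $N^{-3/2}A'^2$. Also $|\phi(X,V^0)-\phi(X,V^1)|\le\frac32N^{-3/2}D^{(i)}$ by Lemma~\ref{lem:elem}. Hence
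\begin{equation}\label{eq:key}
\bigl|\E^i[\phi(M^1+t-w_i,V^1)-\phi(M^0+t,V^0)]\bigr|\le r_i:=(\Lambda+4)N^{-3/2}\,\E^iD^{(i)}.
\end{equation}

\emph{Step 3: summing over trials.}
Use \eqref{eq:key} with $t=w_i$ and expand $\phi(M^0+w_i,V^0)$ around $M^0$. Then use it with $t=0$ and expand $\phi(M^1-w_i,V^1)$ around $M^1$. For $e=0$ and $e=1$ respectively, we obtain
\[
\bigl|\E^i[\phi(M^1,V^1)-\phi(M^0,V^0)-w_i\phi_x(M^e,V^e)]\bigr|\le r_i+w_i^2\,\E^i(V^e\vee N)^{-3/2}.
\]
Average these two bounds with weights $1-p_i$ and $p_i$, and use \eqref{eq:mix}:
\[
\bigl|\E^i[\phi(M^1,V^1)-\phi(M^0,V^0)-w_i\phi_x(M,V)]\bigr|\le r_i+w_i^2\,\E^i(V\vee N)^{-3/2}.
\]
Multiply by $|w_i|p_i(1-p_i)$, take expectations and sum over $i$. By \eqref{eq:ibp},
\[
\bigl|\E[M\phi(M,V)-V\phi_x(M,V)]\bigr|\le\frac{(\Lambda+4)\Delta}{N^{3/2}}+\E\frac V{(V\vee N)^{3/2}}.
\]
The last term is at most $N^{-1/2}$, and \eqref{eq:reduce} completes the proof.
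\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
The support of $\Pp_s$ does not depend on $s$, and on it
\[
\partial_s\log\Pp_s(Y=y)=\sum_i\{y_i-p_i(y)\oplus s\}.
\]
With all probabilities now taken at level $s$, \eqref{eq:ibp} gives
\[
\mu'(s)=\sum_i\E_s\bigl[p_i(1-p_i)\{\Psi(Y^{i,1})-\Psi(Y^{i,0})\}\bigr].
\]
Since $Y^{i,0}\le Y^{i,1}$ and $|w_i|\le1$, the total damage at level $s$ is at most $\mu'(s)$. Integrate Theorem~\ref{thm:damage} over $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
We use the following theorem of Mossel and Roch \cite{MR}. Give each node of a finite set an independent uniform threshold and a nondecreasing submodular activation function, with values in $[0,1]$, that vanishes on the empty set. Starting from a seed set, a node becomes active once its function of the active set reaches its threshold. Then the expectation of any nondecreasing submodular function of the final active set is nondecreasing and submodular in the seed set.

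Fix a round and condition on the earlier rounds. For a set $A$ of trials in this round, let $G(A)\ge0$ be the expected number of successes in later rounds when exactly the trials in $A$ succeed. To apply the cited theorem, give the trials of this round activation function $0$ and add a permanent seed $o$. Give each later trial $j$ the function $p_j(\cdot)-p_j(\emptyset)+p_j(\emptyset)\one\{o\text{ is active}\}$. By induction on rounds, the final active set is our trajectory. Hence $G$ is submodular, and telescoping gives
\[
\sum_{i\in A}\{G(A)-G(A\setminus\{i\})\}\le G(A)-G(\emptyset)\le G(A).
\]

Now let $A$ be the random set of successes in this round. By Lemma~\ref{lem:elem} and separation,
\[
D(Y^{i,0},Y^{i,1})\le(\Lambda+2)\sum_j\{p_j(Y^{i,1})-p_j(Y^{i,0})\}.
\]
For $i$ in this round, the sum has conditional mean $G(A\cup\{i\})-G(A\setminus\{i\})$ given $A$. The outcomes within the round are conditionally independent. So the round contributes to $\Delta$ at most
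\[
(\Lambda+2)\,\E\sum_ip_i\{G(A\cup\{i\})-G(A\setminus\{i\})\}=(\Lambda+2)\,\E\sum_{i\in A}\{G(A)-G(A\setminus\{i\})\},
\]
which is at most $(\Lambda+2)\E\sum_jY_j$. Sum over the $T$ rounds and apply Theorem~\ref{thm:damage}.
\end{proof}

\subsection{Normality without separation}

We prove a weighted statement, which also gives joint normality.

\begin{lemma}\label{lem:tilt}
In the setting of Theorem~\ref{thm:point}, fix $s$. Let $\omega:\{0,1\}^m\to[-1,1]$ vanish on $\{V<N\}$, and suppose $|\omega(y')-\omega(y)|\le\{\Psi(y')-\Psi(y)\}/N$ for $y\le y'$. Then, for $h\in\mathcal H$,
\[
\bigl|\E_s[\omega\cdot\{h(W)-\E h(Z)\}]\bigr|\le16\sqrt{\kappa(s)}.
\]
\end{lemma}

\begin{proof}
Take $p_i,M,V,D$ at level $s$. We may assume $\kappa=\kappa(s)\le1$. For $0\le\theta\le\eta$, let $p_i^\theta=p_i\oplus(\theta w_i)$. Let $M_\theta$, $V_\theta$ and $Y^\theta$ be the score, information and trajectory of this tilted model, which need not be attractive. Since $\eta\le1$,
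\begin{equation}\label{eq:tilt}
|p_i^\theta-p_i|\le2\eta\,p_i(1-p_i),\qquad|V_\theta-V|\le2\eta V.
\end{equation}

\emph{Step 1: sandwiching.}
Let $Y^\pm$ be the trajectories at levels $s\pm\eta$, with all trajectories driven by the same uniforms. Attractiveness and induction give $Y^-\le Y^\theta\le Y^+$. Put $\Xi=\Psi(Y^+)-\Psi(Y^-)$, so that $\E\Xi+\eta\,\E V=N\kappa$. Apply the triangle inequality once through $Y^-$ and once through $Y^+$, and average the results. This gives
\[
D(Y^\theta,Y)\le\Xi,\qquad|\omega(Y^\theta)-\omega(Y)|\le\Xi/N.
\]
In particular, $|V(Y^\theta)-V(Y)|\le\Xi$ and $\eta\,\E V(Y^\theta)\le N\kappa$.

Compare both $M_\theta(Y^\theta)$ and $M(Y)$ with the martingale sum
\[
\sum_iw_i(Y^\theta)\bigl(\one\{U_i\le p_i(Y^\theta)\}-p_i(Y^\theta)\bigr).
\]
By orthogonality of increments, \eqref{eq:tilt} and Lemma~\ref{lem:elem},
\[
\|M_\theta(Y^\theta)-M(Y)\|_2\le\sqrt{2\eta\,\E V(Y^\theta)}+\sqrt{3\,\E\Xi}\le\tfrac72\sqrt{N\kappa}.
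\]

Write $\bar V=V\vee N$ and $W_\theta=M_\theta/\sqrt{\bar V}$. With $f$ solving \eqref{eq:stein}, define
\[
e(\theta)=\E\bigl[\bigl(\omega\cdot\{h(W_\theta)-\E h(Z)\}\bigr)(Y^\theta)\bigr],\qquad
Q(\theta)=\E\bigl[\bigl(\omega\,\bar V^{-1/2}f(W_\theta)\bigr)(Y^\theta)\bigr].
\]
For $\nu\ge N$, the functions $h(x/\sqrt\nu)-\E h(Z)$ and $\sqrt{N/\nu}\,f(x/\sqrt\nu)$ are bounded by $2$. They are $N^{-1/2}$-Lipschitz in $x$. They are $3/(2N)$-Lipschitz in $\nu$, by $h\in\mathcal H$ and \eqref{eq:three}. Hence
\begin{equation}\label{eq:osc}
\max\bigl\{|e(\theta)-e(0)|,\ \sqrt N\,|Q(\theta)-Q(0)|\bigr\}\le2\kappa+\tfrac72\sqrt\kappa+\tfrac32\kappa\le7\sqrt\kappa.
\end{equation}

\emph{Step 2: the Stein error is a derivative.}
On the common support, $\partial_\theta\log\Pp(Y^\theta=y)=M_\theta(y)$. Also $\partial_\theta M_\theta=-V_\theta$. Differentiating the finite sum that defines $Q$, and using \eqref{eq:stein}, we get
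\[
Q'(\theta)+e(\theta)=\E\bigl[\bigl(\omega\,(1-V_\theta/\bar V)f'(W_\theta)\bigr)(Y^\theta)\bigr].
\]
Where $\omega\ne0$, we have $\bar V=V$ and $|\omega|\le V/N$. By \eqref{eq:tilt}, the right side is at most $2\eta\,\E V(Y^\theta)/N\le2\kappa$ in absolute value. Average over $\theta\in[0,\eta]$ and use \eqref{eq:osc} with $\eta^{-1}=\sqrt N$. This yields $|e(0)|\le14\sqrt\kappa+2\kappa\le16\sqrt\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
Take $\omega=\min\{1,(V/N-1)_+\}$, which is admissible by Lemma~\ref{lem:elem}. It equals $1$ on $\{V\ge2N\}$, so Lemma~\ref{lem:tilt} gives the first claim. By Fubini's theorem,
\[
\int\{\mu(s+\eta)-\mu(s-\eta)\}\,ds\le2\eta\{\mu(s_1)-\mu(s_0)\},
\]
which gives the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:joint}]
Since $\E\|\mathbf M\|^2=\E\operatorname{tr}\mathbf V=O(n)$, the pair $(\mathbf M/\sqrt n,\mathbf V/n)$ is tight. Let $(X,\Sigma)$ be a subsequential limit. Then $\lambda_{\min}(\Sigma)\ge c$ almost surely.

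Fix $z\in\R^r$ with $\|z\|_1=1$. The weight $\sum_jz_jw^j$ has the same potential $\Psi$. Its score is $z^\top\mathbf M$, and its information is $z^\top\mathbf Vz\ge\lambda_{\min}(\mathbf V)/r$. Take $N=cn/(2r)$. Monotonicity of $\mu_n$ and continuity of $\mu_\infty$ at $s$ give $\kappa(s)\to0$.

Let $\varphi$ be a bounded Lipschitz function on symmetric matrices that vanishes where $\lambda_{\min}\le c/2$. Since $\mathbf V_{jl}=\sum_ia_i^jb_i^l$, each entry of $\mathbf V$ changes by at most $2\{\Psi(y')-\Psi(y)\}$ between $y\le y'$. So a small fixed multiple of $\varphi(\mathbf V/n)$ is admissible in Lemma~\ref{lem:tilt}. Passing to the limit,
\[
\E\Bigl[\varphi(\Sigma)\Bigl\{h\Bigl(\frac{z^\top X}{\sqrt{z^\top\Sigma z}}\Bigr)-\E h(Z)\Bigr\}\Bigr]=0\qquad\text{for all }h\in\mathcal H.
\]
Thus $z^\top X$ has law $\mathcal N(0,z^\top\Sigma z)$ given $\Sigma$. Using a countable dense set of $z$, we find that $X$ has law $\mathcal N(0,\Sigma)$ given $\Sigma$. Hence $\Sigma^{-1/2}X$ is standard normal for every subsequential limit.
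\end{proof}

\section{Proof for Optimality}

We use two facts about a binomial variable $S$ with $n$ trials and success probability in $[1/4,3/4]$. First, its largest atom is $O(n^{-1/2})$. Second, for any modulus $P$ and residue $x$,
\begin{equation}\label{eq:mod}
\bigl|\Pp(S\equiv x\ \mathrm{mod}\ P)-1/P\bigr|\le Cn^{-1/2}.
\end{equation}
Indeed, the probabilities of two residue classes differ by at most $\sum_j|\Pp(S=j+1)-\Pp(S=j)|$. By unimodality this is twice the largest atom.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $q=\frac12\oplus s\in[1/4,3/4]$ and $\nu=q(1-q)>1/6$. All probabilities will lie in $\{0,q,1\}$. A trial has weight $1$ if its probability is $q$, and weight $0$ otherwise. Such a model is $4$-separated. If it is attractive, twice the sum of its level-$0$ probabilities is a potential, so $L\le3m$. The first round always has $n$ trials of probability $q$, so $V\ge n/6$. Let $S$ be the number of successes in that round.

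For (a) and (b), choose integers $\ell\le P$ and $b\le n$. The second round consists of blocks $j=0,\dots,\lfloor n/P\rfloor$, each with $b$ trials. The trials of block $j$ have probability
\[
0\ \text{ if }S<jP,\qquad q\ \text{ if }jP\le S<jP+\ell,\qquad1\ \text{ if }S\ge jP+\ell.
\]
This model is attractive, and $m\le n+b(n/P+1)$. Let $\chi=\one\{(S\bmod P)<\ell\}$, and let $X\sim\mathrm{Bin}(b,q)$ be independent of $S$. In distribution,
\begin{equation}\label{eq:W}
W=\frac{S-nq+\chi\,(X-bq)}{\sqrt{\nu(n+\chi b)}}.
\end{equation}

\noindent\textbf{Part (a):}
Take $\ell=\lfloor\varepsilon\sqrt n\rfloor$, $P=2\ell$ and $b=\ell^2$. Then $m\le3\varepsilon n^{3/2}$. Let $\widetilde W$ be \eqref{eq:W} with denominator $\sqrt{\nu n}$. Then
\[
\E|W-\widetilde W|\le\frac b{2n}\,\E|\widetilde W|\le\varepsilon^2.
\]
Put $t=\pi/\ell$ and $\lambda=t\sqrt{\nu n}$, so that $\lambda\asymp1/\varepsilon$. With $\zeta=\E e^{\ii t(X-bq)}$,
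\[
|\E e^{\ii\lambda\widetilde W}|=\bigl|\E e^{\ii tS}+(\zeta-1)\,\E[\chi e^{\ii tS}]\bigr|.
\]
Since $\sin(t/2)\ge1/\ell$, we have $|\zeta|=\{1-4\nu\sin^2(t/2)\}^{b/2}\le e^{-1/3}$. If $S$ were uniform modulo $2\ell$, we would have
\[
\E e^{\ii tS}=0,\qquad|\E[\chi e^{\ii tS}]|=\frac1{2\ell\sin(t/2)}\ge\frac1\pi.
\]
By \eqref{eq:mod}, the true values differ from these by $O(\varepsilon)$. Also $\lambda\varepsilon^2$ and $e^{-\lambda^2/2}$ are $O(\varepsilon)$. Therefore
\[
|\E e^{\ii\lambda W}-\E e^{\ii\lambda Z}|\ge(1-e^{-1/3})/\pi-O(\varepsilon),
\]
which is at least a positive constant when $\varepsilon_0$ is small. The left side is at most $\lambda\,d_w(W,Z)$, so $d_w(W,Z)\ge c\varepsilon$. For fixed $\varepsilon$ the frequency $\lambda$ stays bounded, which rules out convergence in distribution to $Z$.

\noindent\textbf{Part (b):}
Take $P=\lceil\sqrt n\rceil$, $\ell=\lfloor\sqrt{\varepsilon n}\rfloor$ and $b=K\ell^2$. Here $K$ is a large fixed integer and $\varepsilon_0\le1/K$. Then $m\le C\varepsilon n^{3/2}$, and $\ell\ge2$ for large $n$. Let $x_0$ be the largest multiple of $P$ not exceeding $nq$, and set
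\[
I=\Bigl[\frac{x_0-nq}{\sqrt{\nu n}},\ \frac{x_0+\ell-1-nq}{\sqrt{\nu n}}\Bigr].
\]
This interval lies in a fixed bounded set, so $\Pp(Z\in I)\ge c_1\ell/\sqrt n$ for an absolute constant $c_1>0$.

If $\chi=0$, then $W\notin I$. If $\chi=1$, then $W\in I$ confines $S+X$ to a fixed set of at most $2\ell$ integers. For each integer $x$, the atom bound for $S$ and \eqref{eq:mod} for $X$ give
\[
\Pp(\chi=1,\ S+X=x)\le\frac{C_1}{\sqrt n}\,\Pp\bigl(((x-X)\bmod P)<\ell\bigr)\le\frac{C_2}{\sqrt n}\bigl(\sqrt\varepsilon+K^{-1/2}\bigr),
\]
where $C_1,C_2$ do not depend on $K$. Choose $K$ large and then $\varepsilon_0$ small, so that $\Pp(W\in I)\le c_1\ell/(2\sqrt n)$. Then $d_K(W,Z)\ge c_1\ell/(4\sqrt n)\ge c\sqrt\varepsilon$.

\noindent\textbf{Part (c):}
Use the parameters of (a) with $\varepsilon=\varepsilon_0$, but let the second round be a single block of $b$ trials with probability $q\chi$. Then $m\le2n$, and $W$ still has the law \eqref{eq:W}.

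\noindent\textbf{Part (d):}
This is the familiar two-stage effect \cite{ZJM}. Let the second round have $n$ trials with probability $q\,\one\{S\ge n/2\}$. At $s=0$, $W$ converges in distribution to
\[
Z_1\one\{Z_1<0\}+2^{-1/2}(Z_1+Z_2)\one\{Z_1\ge0\},
\]
where $Z_1,Z_2$ are independent standard normals. This limit has mean $(2^{-1/2}-1)/\sqrt{2\pi}\ne0$.
\end{proof}

\section{Proof for the Simplex Arrival Model}

\begin{proof}[Proof of Corollary~\ref{cor:gsc}]
The model is attractive, as noted in Section~\ref{sec:gsc}. We verify separation and bound the size.

\noindent\textbf{Separation:}
Suppose $y\le y'$ give different weights to a trial. In one history the trial is at risk with a feature $F'\in\Gamma$. In the other, it either has probability $0$ or $1$, or it is at risk with a different feature comparable to $F'$. So the two probabilities differ by at least the minimum of
\[
g(F'),\qquad1-g(F'),\qquad|g(F'\pm e_j)-g(F')|,
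\]
over $F'\in\Gamma$ and unit vectors $e_j$ with $F'\pm e_j\in\mathbb Z_+^{d+3}$. This is a minimum of finitely many positive numbers. By \eqref{eq:shift}, the model is separated on $J$, with $\Lambda$ depending only on $g,F,\delta,J$.

\noindent\textbf{A potential:}
Let $R=\|F\|_1+\delta$. Label a candidate by its feature if it is at risk with feature in $\Gamma$, and by $*$ otherwise. A label other than $*$ requires $|B(\sigma)|\le R$. It therefore requires $\deg u<R$ for every $u\in\sigma$.

Fix a vertex $u$ and a finite increasing chain of complexes. Consider the candidates $(\sigma,v)$ with $u\in\sigma$ whose label is not always $*$ along the chain. The set $\sigma$ lies in the closed neighborhood of $u$ in the last complex with $\deg u<R$, which leaves at most $2^R$ choices. Given $\sigma$, the vertex $v$ lies in the last ball $B(\sigma)$ of size at most $R$, which leaves at most $R$ choices.

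Each such candidate has at most $R+1$ labels other than $*$, because its features increase and these labels have $\ell^1$-norm at most $R$. Each of these labels is held on an interval of the chain. Hence these candidates change label at most $C_R=2^{R+1}R(R+1)$ times in total.

Let $\Phi_u(\mG)$ be the largest total number of such label changes over all chains starting at $\mG$. Then
\[
0\le\Phi_u(\mG)\le C_R\one\{\deg_{\mG}u<R\}.
\]
If $\mG\subseteq\mG'$, we may prepend $\mG$ to any chain starting at $\mG'$. So the number of candidates with $u\in\sigma$ whose labels in $\mG$ and $\mG'$ differ is at most $\Phi_u(\mG)-\Phi_u(\mG')$. At any level, a trial contributes nothing to $D$ if its labels agree, and at most $2$ otherwise. Therefore
\[
\Psi=-2\sum_{t<T}\sum_u\Phi_u(\mG_t)
\]
is a potential. Let $\mathcal S$ be the number of pairs $(t,u)$ with $t<T$ and $\deg_{\mG_t}u<R$. Then $-2C_R\mathcal S\le\Psi\le0$ and $V\le C_R\mathcal S$. Consequently
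\[
L\le3C_R\max_{s\in J}\E_s\mathcal S\le3C_RnT.
\]

\noindent\textbf{Removing $T$:}
Assume the additional conditions, and suppose $\deg_{\mG_t}u<R$. Since $R\le n-1$ and $\mG_t$ is connected, some vertex $v$ is at distance exactly $2$ from $u$. Take a $d$-simplex $\sigma\in\mG_t$ containing $u$. As $k\ge2$, the candidate $(\sigma,v)$ is at risk. It succeeds with conditional probability at least $p_*=g(0)\oplus s_0>0$, and success raises the degree of $u$. So the expected number of steps with $\deg u<R$ is at most $R/p_*$. This gives $\E_s\mathcal S\le nR/p_*$ and $L\le Cn$.

\noindent\textbf{Combining the bounds:}
The trials at time $0$ give $V\ge cN_0$ at every level in $J$, where $c>0$ depends only on $g(F)$ and $J$. The proofs of Theorems~\ref{thm:damage} and~\ref{thm:avg} use only $N>0$, so we may take $N=cN_0$. Then $W=M/\sqrt V$ and $\Pp_s(V<N)=0$. Since $N\le L$, we also have $N^{-1/2}\le L/N^{3/2}$. Theorem~\ref{thm:avg} now gives both claims.
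\end{proof}

\end{document}
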